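# On the reach of layer-wise pretraining: From reconstruction error to hidden-layer gradients and a sharp depth limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the accuracy of layer-wise pretraining constrains the gradients of a deep sigmoid network. In the convergence bounds of Ithapu, Ravi and Singh (2017), the gradient variance of each hidden layer vanishes as pretraining improves. We show that accurate pretraining has the opposite effect, and we determine how deep this effect reaches. Suppose that the layers have length at most $d$ and weights at most $w$, and that each is a tied autoencoder with reconstruction error $\alpha$. On analytic data, *every* such network with a non-constant output has gradients bounded from below in its first $c\log^2(1/\alpha)/\log(dw)$ layers. The reason is that a tied sigmoid layer which reconstructs its input preserves the Fisher metric. We then construct pretrained networks whose gradients vanish in all but $C\log^2(1/\alpha)/\log(dw)$ layers. The two results match up to a constant factor when the layer lengths lie between $C\log^2(1/\alpha)$ and a small power of $1/\alpha$. We also show that pretraining accuracy gives no upper bound on the gradients that is polynomial in the depth, and we identify a quantity that does.

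## 1. Introduction

Layer-wise pretraining was among the first procedures to make deep sigmoid networks trainable (Hinton and Salakhutdinov, 2006; Bengio et al., 2007; Vincent et al., 2010). There is ample empirical evidence that it changes the supervised optimization that follows (Erhan et al., 2010). Much less has been proved, because pretrained weights depend on the data and the tools developed for random weights do not apply.

Ithapu, Ravi and Singh (2017), hereafter IRS, give a quantitative account. They consider a box-constrained $L$-layer network that is fine-tuned by randomized stochastic gradients (RSG), with $N$ iterations and batchsize $B$. Their Theorem 11 states that

$$
\mathbb E\|\nabla\tilde f\|^2\le \frac1{e_\gamma}\Big(\frac{D_f}{N}+\frac1B\Big(e_L+\bar\alpha\sum_{l<L}e_l\Big)\Big). \tag{1}
$$

Here $\nabla\tilde f$ is the projected gradient at the stopping iteration and $D_f$ is the initial suboptimality. The $e$'s are structural and stepsize constants, and $\bar\alpha$ is the goodness of pretraining. The factor $\bar\alpha$ comes from an estimate in the proof, which bounds the gradient variance in hidden layer $l$ by $\bar\alpha d_{l-1}d_ld_{l+1}w/4$. Three questions decide how far such a result can be taken.

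- **(Q1)** How small can pretraining make the gradient of a hidden layer, even in the most favorable network?
- **(Q2)** How many layers does a given accuracy control, and how does this depend on the layer lengths and the box?
- **(Q3)** Does accuracy bound the gradients from above? If not, what does?

*Overview:* With tied weights, accurate reconstruction forces each layer to be nearly an isometry along the data. The residual error nevertheless leaves room for a computation of very small amplitude, which the autoencoder loss does not detect. Our two main theorems give matching bounds on the depth that this computation needs to destroy the isometry.

### 1.1 The accuracy choice problem

Given an architecture, one must decide how accurately to pretrain it. The design rules of IRS balance the goodness of each layer against a product of three layer lengths. We find that the relevant quantity is

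$$
L^*=\frac{\log^2(1/\alpha)}{\log\Lambda}, \tag{2}
$$

where $\alpha$ is the reconstruction error and $\Lambda$ is essentially the layer length times the size of the box.

**Main Contributions:** **(a)** We prove a lower bound on the gradients in the first $cL^*$ layers of every pretrained network (Theorem 5), and deduce a lower bound for RSG (Corollary 6). **(b)** We construct pretrained networks whose gradients vanish in all but $CL^*$ layers (Theorem 7), so the order $L^*$ is sharp. **(c)** We give a counterexample to (1) as stated, and a condition that does bound the gradients independently of depth (Propositions 8 and 9).

### 1.2 Related Work

The closest result is that of Saxe et al. (2014). They show that, under a condition on the data, pretraining a deep *linear* network gives an orthogonal initialization through which gradients propagate faithfully. They caution that the analysis is unlikely to carry over completely to nonlinear networks. The nonlinear results that we know of concern random weights (Glorot and Bengio, 2010; Pennington et al., 2017; Berlyand et al., 2026), or impose isometry through a penalty (Gropp et al., 2020). We allow arbitrary weights and saturated units, and derive isometry from the reconstruction error alone. To our knowledge, neither side of the depth law (2) was known.

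Several of our tools are borrowed. The symmetry of a tied layer also underlies the autoencoder energy of Kamyshanska and Memisevic (2015). Giving up part of a complex strip at each step of an iteration is standard in KAM theory, and Trefethen (2020) discusses the accuracy lost in analytic continuation. The example uses sums of shifted sigmoids (Nair and Hinton, 2010), multiplication at small amplitude (Lin et al., 2017), register units (Kidger and Lyons, 2020), and oscillation produced by composition (Telgarsky, 2016).

## 2. Preliminaries

### 2.1 Notation

Let $\sigma(a)=1/(1+e^{-a})$, applied coordinatewise. An $L$-layer network computes

$$
h^0=x,\qquad a^l=W^lh^{l-1}+b^l,\qquad h^l=\sigma(a^l)\qquad(1\le l\le L),
$$

with scalar output $\hat y=h^L$. All layers have length at most $d$, and $|W^l_{ij}|\le w$ with $w\geq1$. Biases are unconstrained. Norms are Euclidean or spectral unless marked, so $\|W^l\|\le dw$. The tied decoder of a hidden layer has pre-activation and error

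$$
u^l=(W^l)^Th^l+c^l,\qquad e^l=\sigma(u^l)-h^{l-1}.
$$

**Definition 1 ($\alpha$-pretrained network).** A network is $\alpha$-pretrained if there are decoder biases $c^l$ with $\mathbb E\|e^l\|^2\le\alpha$ for $l=1,\dots,L-1$.

The supervised objective is $f=\mathbb E(y-\hat y)^2$, with $y\in[0,1]$. Put

$$
\delta^l=\nabla_{a^l}\hat y,\qquad V_l=\mathbb E\|\delta^l\|^2 .
$$

The single-sample gradient with respect to $(W^l,b^l)$ is $2(\hat y-y)\,\delta^l(h^{l-1},1)^T$. If $\operatorname{Var}(y\mid x)\ge\nu$, its variance lies between $4\nu V_l$ and $4(d+1)V_l$.

Write $\Theta$ for all the weights and biases. By RSG we mean projected mini-batch backpropagation with constant stepsize $\gamma$, started at $\Theta^1$ and stopped at a uniform $R\in\{1,\dots,N\}$. The projected gradient is $\nabla\tilde f(\Theta)=(\Theta-\mathrm{Proj}(\Theta-\gamma\nabla f(\Theta)))/\gamma$.

**Definition 2 ($\Lambda$-regular data).** The input is $\Lambda$-regular of dimension $k\le\Lambda$ if $x=\sigma(a^0(t))$ with $t$ uniform on $(\mathbb R/2\pi\mathbb Z)^k$, where the real function $a^0$ has the following property. In each variable $t_i$, with the others fixed, it extends holomorphically to a neighborhood of the strip $|\operatorname{Im}t_i|\le1/\Lambda$, and $\|\partial_ia^0\|\le\Lambda$ on that strip.

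This is an analytic form of the manifold hypothesis. Along a coordinate circle, with a dot for the derivative, the *squared Fisher speed* of layer $l$ is

$$
I_l=\sum_j\sigma'(a^l_j)(\dot a^l_j)^2=\langle\dot h^l,\dot a^l\rangle\ \ge\ 4\|\dot h^l\|^2. \tag{3}
$$

It is the Fisher information of independent Bernoulli variables with means $h^l_j$. Let $I^*\le\Lambda^2/4$ be the supremum of $I_0$ over all points and coordinate directions.

### 2.2 Roadmap

Section 3 gives a conservation law for one layer, and Section 4 propagates it through the network. Section 5 shows that it cannot be propagated further. Section 6 treats upper bounds. All proofs are in the appendix.

**Why reconstruction error?** IRS measure goodness by the gradient of the autoencoder loss. For $\Lambda\ge\max\{5,dw\}$, the chain rule bounds the norm of that gradient by $\Lambda^2\sqrt\alpha$. Our networks are therefore also well pretrained in their sense, and they are close to global minima as well.

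Definition 1 uses uncorrupted inputs, but light corruption changes little. If each coordinate is masked with probability $\mu\le1/(2d)$, the denoising loss is at least half the clean loss and exceeds it by at most $\mu d^2$.

## 3. Single-layer Autoencoders

Weight tying gives

$$
I_l=\langle\dot h^l,W^l\dot h^{l-1}\rangle=\langle\dot u^l,\dot h^{l-1}\rangle . \tag{4}
$$

Exact reconstruction would give $u^l=a^{l-1}$, and hence $I_l=I_{l-1}$. A small error, however, need not have a small derivative. To control the derivative we use a complex version of (4). For a complex vector $a$, let

$$
Q(a)=\langle\operatorname{Im}\sigma(a),\operatorname{Im}a\rangle .
$$

**Lemma 3 (Single tied layer).** *Evaluate layer $l$ at a complex $a^{l-1}$. Suppose that all coordinates of $a^{l-1}$, $a^l$ and $u^l$ have imaginary part in $[-1,1]$. Then*

$$
|Q(a^l)-Q(a^{l-1})|\le6\|e^l\|_1 .
$$

*Moreover, every $a$ with imaginary parts in $[-1,1]$ satisfies $\|\sigma(a)\|_\infty\le1$ and*

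$$
3\|\operatorname{Im}\sigma(a)\|^2\le Q(a)\le\tfrac13\|\operatorname{Im}a\|^2 .
$$

*Remarks:* The weights do not appear in these inequalities. A general layer can multiply imaginary parts by a factor of order $dw$. A tied layer changes $Q$ only additively, by its reconstruction error.

## 4. Multi-layer Networks

### 4.1 Layer-wise pretraining as an isometry

**Theorem 4 (Fisher isometry).** *Let $\Lambda\ge\max\{5,dw\}$ and $0<\beta\le\Lambda^{-200}$, and let the data be $\Lambda$-regular with $k=1$. Suppose that $\mathbb E\|e^l\|^2\le\beta$ for $l\le n$, where*

$$
n\le\Lambda\qquad\text{and}\qquad n\log\Lambda\le2^{-13}\log^2(1/\beta).
$$

*Then $|I_l(t)-I_0(t)|\le\beta^{1/16}$ for all real $t$ and all $l\le n$.*

*Remarks:* Bounding the derivatives of $n$ layers directly costs $\Lambda^{O(n)}$, which would restrict $n$ to order $\log(1/\beta)/\log\Lambda$. Lemma 3 supplies the second logarithm. With it, each layer shrinks the strip of analyticity only by a fraction $O(\log\Lambda/\log(1/\beta))$.

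### 4.2 Goodness of pretraining and gradient variance

**Theorem 5 (Lower bound for every pretrained network).** *Let $\Lambda\ge\max\{5,dw,\log^2(1/\alpha)\}$ and $0<\alpha\le\Lambda^{-400}$. For all $\Lambda$-regular data, every $\alpha$-pretrained network, and every $l\le\min\{L,2^{-15}L^*\}$,*

$$
\operatorname{Var}(\hat y)\le\frac k4(I^*+1)\|W^l\|^2\,V_l+\alpha^{1/4}.
$$

*In particular, $V_l\ge\Lambda^{-5}\operatorname{Var}(\hat y)$ whenever $\operatorname{Var}(\hat y)\ge2\alpha^{1/4}$.*

*Remarks:* The lower bound involves only the weights of layer $l$. It does not decay with $l$, with $L$, or with better pretraining. When the output variance and the label noise are of constant order, the gradient variance is at least $c\Lambda^{-5}$. The estimate behind (1) would make it at most $\Lambda^{6}\sqrt\alpha$. That estimate therefore fails for *every* such network. The construction in Section 9.5 shows that the hypotheses can be met.

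These gradients appear in the $1/B$ term of RSG.

**Corollary 6 (Lower bound for RSG).** *Suppose that $\Theta^1$ is interior to the box, that $\mathbb E[y\mid x]=\hat y$ at $\Theta^1$, and that $\operatorname{Var}(y\mid x)\ge\nu$. Then, for every $\gamma>0$,*

$$
\liminf_{N\to\infty}\ \liminf_{B\to\infty}\ B\,\mathbb E\|\nabla\tilde f(\Theta^R)\|^2\ \ge\ \frac{4\gamma\nu}{d}\sum_{l=1}^LV_l^2 .
$$

*Remarks:* Here $D_f=0$, so the whole gradient is caused by sampling noise. Each layer covered by Theorem 5 contributes a term that has no factor of $\alpha$.

## 5. Taller Networks

The restriction $l\le2^{-15}L^*$ might appear to be a limitation of the complex-analytic proof. The next result shows that it is necessary.

**Theorem 7 (Sharpness of the depth limit).** *There are absolute constants $C,\alpha_0>0$ with the following property. Let*

$$
\alpha\le\alpha_0,\qquad d\ge C\log^2(1/\alpha),\qquad \Lambda=dw\le1/\alpha,\qquad CL^*\le L\le1/\alpha .
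$$

*Then there are $\Lambda$-regular data with $k=1$ and $I^*\le2$, and an $\alpha$-pretrained $L$-layer network with $\operatorname{Var}(\hat y)\ge1/50$, such that*

$$
V_l\le\alpha^3\quad\text{for all but at most }CL^*/2\text{ layers},\qquad\text{while}\quad V_1\ge1/\alpha .
$$

*Remarks:* Vanishing and exploding gradients occur in the same network, although every layer reconstructs every data point to squared error $\alpha$.

The network carries a scalar $q$ almost unchanged from input to output. Alongside it, units with very small fluctuations compute the correction that moves $q$ to a nearby point of a fine grid. This takes $O(\log(1/\alpha))$ multiplications. After each multiplication, the signal needs $O(\log(1/\alpha)/\log\Lambda)$ layers to regain its amplitude. The product of these two counts is $L^*$. A second rounding near the output is flat at the grid points, which makes the gradient vanish between the two roundings.

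## 6. Upper Bounds after Pretraining

The isometry holds along the data, whereas a change of parameters can also move the representation away from the data. The reconstruction error does not control those directions.

**Proposition 8 (Exact pretraining with exploding gradients).** *Let $d$ be even, $\kappa=dw/8>1$, $\gamma\le1$ and $NB\le\kappa^{L-2}/64$. There are a data distribution and a $0$-pretrained network with zero biases such that $V_1=d(w/32)^2\kappa^{2L-4}$, and RSG started at this network satisfies*

$$
\mathbb E\|\nabla\tilde f(\Theta^R)\|^2\ge(dw)^2/8 .
$$

*Remarks:* With $\bar\alpha=0$ and $\gamma=1/2$, the right side of (1) is $O(1/N+d/B)$ at every depth. Hence (1) is false as stated. The proof applies to any update that does not move when all residuals are zero, including the layer-by-layer form in Algorithm 3 of IRS.

Let $\varrho_m$ be the spectral radius of the Jacobian of the reconstruction map $h^{m-1}\mapsto\sigma(u^m)$.

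**Proposition 9 (Stable reconstruction).** *At every input, and for every $l<L$,*

$$
\|\delta^l\|^2\le\|W^L\|^2\prod_{m=l+1}^{L-1}\big(\varrho_m+(dw)^2\|e^m\|\big).
$$

*Remarks:* Suppose that $\varrho_m\le1+1/L$ and $\|e^m\|\le1/(L(dw)^2)$ on the data. Then $V_l=O(\|W^L\|^2)$ in every hidden layer. The total gradient variance at the pretrained point is then at most linear in the depth, which is the growth that appears in (1).

## 7. Discussion

### 7.1 Revisiting the accuracy choice problem

Theorems 5 and 7 both apply, with $\Lambda=dw$, when $\alpha$ is small, $L\le1/\alpha$ and

$$
C\log^2(1/\alpha)\le d\le dw\le\alpha^{-1/400}.
$$

In this range, guaranteeing a non-vanishing gradient in all $L$ layers requires

$$
\log(1/\alpha)\gtrsim\sqrt{L\log(dw)},
$$

and the same condition with a larger constant suffices. Depth is thus far more expensive than layer length. Doubling $L$ costs as much accuracy as squaring $dw$. An error that is only polynomially small in $dw$ protects $\Theta(\log(dw))$ layers.

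Both theorems concern the start of fine-tuning. We have not treated heavy corruption or dropout, and the numerical constants are not optimized.

### 7.2 The questions, revisited

- **(Q1)** In the first $cL^*$ layers, no choice of pretrained weights makes $V_l$ smaller than the bound of Theorem 5.
- **(Q2)** Accuracy $\alpha$ controls $\Theta(L^*)$ layers, by Theorems 5 and 7.
- **(Q3)** Even exact reconstruction permits exponential growth in depth. Accurate and stable reconstruction rules it out (Propositions 8 and 9).

## 8. Conclusion

Accurate tied pretraining preserves the Fisher geometry of the data, and so keeps hidden-layer gradients from vanishing. For this reason it cannot remove their contribution to the noise in stochastic backpropagation. The guarantee lasts for order $\log^2(1/\alpha)/\log(dw)$ layers, and no argument based only on the reconstruction error can extend it.

## 9. Appendix

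### 9.1 Proof of Lemma 3

For a scalar $a=\xi+i\eta$, the identity $\sigma(a)=\frac12+\frac12\tanh(a/2)$ gives

$$
\operatorname{Im}\sigma(a)=|\sigma'(a)|\sin\eta,\qquad|\sigma'(a)|=\frac1{2(\cosh\xi+\cos\eta)} .
$$

If $|\eta|\le1$, then $\operatorname{Im}\sigma(a)$ has the sign of $\eta$ and magnitude at most $|\eta|/3$. Also $|1+e^{\pm a}|\ge1$, so $|\sigma(a)|\le1$ and $|1-\sigma(a)|\le1$. This proves the second assertion.

The parameters are real, so the computation in (4) gives $Q(a^l)=\langle\operatorname{Im}u^l,\operatorname{Im}h^{l-1}\rangle$. Thus

$$
Q(a^l)-Q(a^{l-1})=\langle\operatorname{Im}h^{l-1},\operatorname{Im}u^l-\operatorname{Im}a^{l-1}\rangle .
$$

Fix one coordinate and write $a,u,h,e$ for its values. Let $\eta=\operatorname{Im}a$ and $\eta'=\operatorname{Im}u$. From $\sigma'=\sigma(1-\sigma)$ we get

$$
|\sigma'(u)-\sigma'(a)|=|e|\,|1-h-\sigma(u)|\le2|e|. \tag{5}
$$

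For real arguments the constant $2$ can be replaced by $1$. Now

$$
|\sigma'(a)|(\sin\eta'-\sin\eta)=\operatorname{Im}e+\big(|\sigma'(a)|-|\sigma'(u)|\big)\sin\eta',
$$

and the right side has magnitude at most $3|e|$. Since $|\operatorname{Im}h|\le|\sigma'(a)|$ and $|\eta'-\eta|\le2|\sin\eta'-\sin\eta|$, this coordinate contributes at most $6|e|$. ∎

### 9.2 Proof of Theorem 4

Set

$$
\tau=\frac{64\log\Lambda}{\log(1/\beta)}\le\frac12,\qquad\rho_l=\Lambda^{-3}(1-\tau)^l .
$$

The hypotheses give $\Lambda^{-3}\ge\beta^{1/64}$ and $(1-\tau)^n\ge e^{-2\tau n}\ge\beta^{1/64}$. Hence $\rho_l\ge\beta^{1/32}$ for $l\le n$.

*Analytic continuation.* We show by induction that $a^l$ is holomorphic near the strip $|\operatorname{Im}t|\le\rho_l$, and that on this strip

$$
\|\operatorname{Im}a^l\|\le1,\qquad Q(a^l)\le\tfrac13\Lambda^{-4}+12\,l\,\Lambda^{-7}. \tag{6}
$$

The last expression is at most $\Lambda^{-4}$, because $l\le\Lambda$ and $\Lambda\ge5$. For $l=0$, regularity gives $\|\operatorname{Im}a^0\|\le\Lambda\rho_0=\Lambda^{-2}$, and (6) follows from Lemma 3.

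Assume (6) for $l-1$ and put $\rho=\rho_{l-1}$. On $|\operatorname{Im}t|\le\rho$, Lemma 3 and $\|W^l\|\le\Lambda$ give in turn

$$
\|\operatorname{Im}h^{l-1}\|\le\Lambda^{-2},\quad\|\operatorname{Im}a^l\|\le\Lambda^{-1},\quad\|\operatorname{Im}h^l\|\le\Lambda^{-1},\quad\|\operatorname{Im}u^l\|\le1 .
$$

So $e^l$ is periodic and holomorphic near this strip, with $\|e^l\|\le2\sqrt\Lambda$ on it. By the error assumption and a contour shift, its $m$th Fourier coefficient has norm at most

$$
\min\{\sqrt\beta,\ 2\sqrt\Lambda\,e^{-|m|\rho}\}\le(4\Lambda\beta)^{1/4}e^{-|m|\rho/2}.
$$

For $\rho\le1$ we have $\sum_{m\in\mathbb Z}(1+|m|)e^{-|m|\rho/2}\le13/\rho^2$. Therefore, for real $t$,

$$
\|e^l(t)\|+\|\dot e^l(t)\|\le13(4\Lambda)^{1/4}\beta^{3/16}\le\beta^{1/8}. \tag{7}
$$

Apply Hadamard's three-lines theorem on each half of the strip, to the inner product of $e^l$ with an arbitrary unit vector. For $|\operatorname{Im}t|\le(1-\tau)\rho=\rho_l$, it gives

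$$
\|e^l(t)\|\le2\sqrt\Lambda\,\beta^{\tau/8}=2\sqrt\Lambda\,\Lambda^{-8}.
$$

Thus $\|e^l\|_1\le2\Lambda^{-7}$ there, and Lemma 3 gives (6) for $l$. In particular, (7) holds for all $l\le n$.

*Fisher speed.* Let $t$ be real. By (4),

$$
I_l-I_{l-1}=\sum_j\dot a^{l-1}_j\,\sigma'(a^{l-1}_j)(\dot u^l_j-\dot a^{l-1}_j)
=\sum_j\dot a^{l-1}_j\Big(\dot e^l_j+\big(\sigma'(a^{l-1}_j)-\sigma'(u^l_j)\big)\dot u^l_j\Big).
$$

Suppose that $I_m\le\Lambda^2$ for all $m<l$. Then (3) and regularity give $\|\dot a^m\|\le\Lambda^2$ for $m\le l$, and so $\|\dot u^l\|\le\Lambda^3$. By (5) and (7), $|I_l-I_{l-1}|\le\Lambda^5\beta^{1/8}$. Summing over the layers,

$$
|I_l-I_0|\le\Lambda^6\beta^{1/8}\le\beta^{1/16}.
$$

Since $I_0\le\Lambda^2/4$, this gives $I_l\le\Lambda^2$ and closes the induction. ∎

### 9.3 Proof of Theorem 5

Fix a coordinate direction $i$. Call a circle in this direction *good* if the mean of $\|e^m\|^2$ on it is at most $\sqrt\alpha$ for every $m<l$. Since $l\le\Lambda$, Markov's inequality shows that a random circle fails to be good with probability at most $\Lambda\sqrt\alpha$.

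On a good circle, Theorem 4 applies with $\beta=\sqrt\alpha$ and $n=l-1$. It gives $I_{l-1}\le I^*+1$. By the chain rule and (3),

$$
|\partial_i\hat y|^2=\langle\delta^l,W^l\partial_ih^{l-1}\rangle^2\le\tfrac14(I^*+1)\|W^l\|^2\|\delta^l\|^2 .
$$

Let $\operatorname{Var}_i$ denote variance on the circle. Wirtinger's inequality bounds $\operatorname{Var}_i(\hat y)$ by the mean of $|\partial_i\hat y|^2$. On the remaining circles we use $\operatorname{Var}_i(\hat y)\le1$. The Efron–Stein inequality then yields

$$
\operatorname{Var}(\hat y)\le\sum_{i=1}^k\mathbb E\operatorname{Var}_i(\hat y)\le\frac k4(I^*+1)\|W^l\|^2V_l+k\Lambda\sqrt\alpha .
$$

The last term is at most $\alpha^{1/4}$. The final assertion follows from $k(I^*+1)\|W^l\|^2\le\Lambda^5$. ∎

### 9.4 Proof of Corollary 6

Let $G=\mathbb E[\nabla_\Theta\hat y\,\nabla_\Theta\hat y^T]$ at $\Theta^1$. At this point $\nabla f=0$, the Hessian is $H=2G$, and the single-sample gradient has covariance $\Sigma\succeq4\nu G$.

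Fix $N$. Near $\Theta^1$ the projection is inactive, and the loss has bounded derivatives of each order. By the central limit theorem and induction on $j$, the vectors $\sqrt B(\Theta^j-\Theta^1)$ converge in law, as $B\to\infty$, to

$$
\Delta_1=0,\qquad\Delta_{j+1}=(\mathrm{Id}-\gamma H)\Delta_j-\gamma\xi_j,
$$

with independent $\xi_j\sim\mathcal N(0,\Sigma)$. Fatou's lemma gives

$$
\liminf_{B\to\infty}B\,\mathbb E\|\nabla\tilde f(\Theta^j)\|^2\ge\mathbb E\|H\Delta_j\|^2=\gamma^2\sum_{m=0}^{j-2}\operatorname{tr}\big(H^2(\mathrm{Id}-\gamma H)^{2m}\Sigma\big).
$$

For every eigenvalue $\lambda>0$ of $H$, we have $\gamma^2\lambda^2\sum_{m\ge0}(1-\gamma\lambda)^{2m}\ge\gamma\lambda/2$. The right side therefore increases with $j$ to a limit, possibly infinite, that is at least

$$
\tfrac\gamma2\operatorname{tr}(H\Sigma)\ge4\gamma\nu\|G\|_F^2 .
$$

Its average over $j\le N$ has the same limit. The diagonal block of $G$ belonging to $b^l$ has trace $V_l$ and size at most $d$. Hence $\|G\|_F^2\ge\sum_lV_l^2/d$. ∎

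### 9.5 Proof of Theorem 7

Write $A=\log(1/\alpha)$ and $M=\alpha^{-6}$. Throughout, $\alpha$ is sufficiently small and implied constants are absolute.

**Step 1: A staircase.** For $\alpha^{16}\le\eta<1$, put $\lambda=1-\eta$ and

$$
p_\eta(q)=-2\arg(1-\lambda e^{iMq}),\qquad S_\eta(q)=q+p_\eta(q)/M .
$$

Then $|p_\eta|\le\pi$. With $z=e^{iMq}$, direct computation gives

$$
S_\eta'(q)=\frac{1-\lambda^2}{|1-\lambda z|^2},\qquad e^{iMS_\eta(q)}+1=\frac{\eta(1+z)}{1-\lambda z}. \tag{8}
$$

**Step 2: A short program for the staircase.** A *program* is a sequence of polynomial maps $\mathbb R^4\to\mathbb R^4$ of degree at most two, applied to $(q,0,0,0)$. We require its coefficients, and its states for $|q|\le2$, to be bounded by an absolute constant. Its output is the first coordinate of the last state.

We claim that a program of length $O(A)$ computes $p_\eta$ with error at most $\alpha^3$ in $C^1[-2,2]$. Let $m=\lceil K_0A\rceil$ for a large constant $K_0$. Call an error *negligible* if its $C^1$ norm is at most $\alpha^{-O(1)}e^{-cm}$, with constants independent of $K_0$. The program has three stages.

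(i) Square $1+iMq2^{-m}$ repeatedly, $m$ times. All these powers have modulus at most $2$. The result $\tilde z$ is within $O(M^32^{-m})$ of $e^{iMq}$ in $C^1$. Put $\omega=(1-\lambda\tilde z)/3$ and $\psi=\arg\omega$. Then $\eta/4\le|\omega|\le1$ and $|\psi|<\pi/2$. The derivatives of $\omega$ and $\psi$ are at most $\alpha^{-O(1)}$, and $-2\psi-p_\eta$ is negligible.

(ii) Apply $\omega\mapsto\omega(3-|\omega|^2)/2$ a total of $m$ times, using two quadratic maps each time. This preserves the argument and acts on the modulus by $g(r)=r(3-r^2)/2$. On $[0,1]$ we have $r\le g(r)\le1$, and

$$
g(r)\ge\tfrac{11}8r\ \text{ for }r\le\tfrac12,\qquad1-g(r)\le\tfrac32(1-r)^2,\qquad0\le g'(r)\le3(1-r).
$$

The modulus reaches $1/2$ within $O(A)\le m/2$ iterations. After $j$ further iterations, its distance from $1$ is at most $(3/4)^{2^j}$. Thus $1-g^{\circ m}$ and $(g^{\circ m})'$ are both at most $2^{-m}$ on $[\eta/4,1]$. The resulting $\omega$ differs negligibly from $e^{i\psi}$.

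(iii) Put $\xi=(1-\omega)/2$, so that $|\xi|\le3/4$. Compute $4\operatorname{Im}\sum_{j\le m}\xi^j/j$ by Horner's rule, whose intermediate values are bounded. At $\omega=e^{i\psi}$, the infinite series gives $-4\arg(1-\xi)=-2\psi$. The truncation error is negligible.

Taking $K_0$ large proves the claim.

**Step 3: Carriers.** Let $s=\alpha^K$, where $K\ge10$ is an absolute constant chosen in Step 4. Put $J=\lceil\log(1/s)\rceil$ and $v=J^{-1/2}$. A *carrier of value $q$* consists of $2J^2+1$ units with pre-activations $vq+j/J$, for $|j|\le J^2$. Its *readout* is

$$
F(q)=v\sum_{|j|\le J^2}\big(\sigma(vq+j/J)-\tfrac12\big).
$$

By symmetry, $F(0)=0$. The Fourier transform of $\sigma'$ at frequency $\zeta$ is $\pi\zeta/\sinh(\pi\zeta)$. Poisson summation therefore gives $J^{-1}\sum_{j\in\mathbb Z}\sigma'(vq+j/J)=1+O(e^{-J})$. For $|q|\le3$, the terms with $|j|>J^2$ contribute $O(e^{-J})$. Hence

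$$
|F(q)-q|+|F'(q)-1|=O(s)\qquad(|q|\le3). \tag{9}
$$

Each of the layers $0,\dots,L-1$ contains a carrier, with value $q_l$. The input is a carrier with $q_0=\cos t$. This input is $\Lambda$-regular, since $\|\dot a^0\|=O(\sqrt J)$ on the strip, and it has $I_0=F'(\cos t)\sin^2t\le2$.

Except at two layers specified below, we set $q_l=F(q_{l-1})$. This uses the weight $v^2\le w$ between all units of consecutive carriers. The output is $\hat y=\sigma(F(q_{L-1}))$. By (9), any composition of at most $L$ copies of $F$ is within $O(Ls)=O(\alpha^9)$ of the identity in $C^1[-2,2]$.

**Step 4: Running the program at small amplitude.** A *cell* consists of $D$ identical units that share each outgoing weight equally. It can therefore transmit with total weight up to $Dw$. Each layer will contain $O(1)$ cells. Since $d\ge CA^2$, we can take $D$ proportional to $d$ while keeping all layer lengths at most $d$. Then $Dw\ge4\sqrt\Lambda$, which also exceeds every constant weight used below.

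Let $\phi(a)=4\sigma(a)-2$, so that $\phi(a)=a(1+O(|a|^2))$ for complex $|a|\le1$. For a gain $1<\Gamma\le1/s$, take $j=\lceil2\log\Gamma/\log\Lambda\rceil$ successive layers, each applying $a\mapsto\Gamma^{1/j}\phi(a)$ to the pre-activation of a cell. These weights are admissible, and $j=O(KA/\log\Lambda)$ because $\log\Lambda\le A$. This *amplifier* computes a holomorphic map

$$
a\mapsto\Gamma a\,\big(1+O(j|\Gamma a|^2)\big) \tag{10}
$$

whenever $j|\Gamma a|^2$ is small.

We store a program state $Y\in\mathbb R^4$ as four cells with pre-activations $sY$. Each coordinate of a program map $P$ is a bounded linear combination of the squares of the affine forms $1$, $Y_i$, $1+Y_i$ and $Y_i+Y_{i'}$. For each such form $\ell$, the next layer has two cells with pre-activations $1\pm s\,\ell(\phi(sY)/s)$. These are affine in the preceding activations, with bounded weights. Since $\sigma''(1)\ne0$, for bounded $\ell$ we have

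$$
\frac{\sigma(1+s\ell)+\sigma(1-s\ell)-2\sigma(1)}{\sigma''(1)}=s^2\ell^2+O(s^4).
$$

The following layer can thus have four cells with pre-activations $s^2(P(Y)+O(s^2))$. Amplifiers of gain $1/s$ turn these into $s\tilde P(Y)$. Here $\tilde P$ is holomorphic, and $\tilde P-P=O(js^2)$ on any fixed complex ball. By Cauchy's estimate, $\|\tilde P-P\|_{C^1}\le s$ on a real ball that contains all program states with margin one.

The program maps have bounded first and second derivatives on this ball. By the chain rule and induction, the $C^1$ error after $n$ steps is at most $e^{O(n)}s$, with a constant independent of $K$. As $n=O(A)$, we may fix $K$ so that this error is at most $\alpha^3$.

A *block* begins in a layer whose carrier has value $q$. Its first cells hold $s(q,0,0,0)$, read from the preceding carrier with weights $sv$. The block runs the program for $p_\eta$ and then amplifies the output with gain $\alpha^3/s$. If $a$ is the pre-activation of the last cell, we add $\alpha^3\phi(a)$ to the value of the next carrier.

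Write this added term as $\tilde p(q)/M$. By (10) and Cauchy's estimate, the final amplifier followed by $\phi$ changes the normalized output by a map within $O(j\alpha^6)$ of the identity in $C^1$. Therefore

$$
|\tilde p-p_\eta|=O(\alpha^3),\qquad|\tilde p'-p_\eta'|=O(\alpha^3)(1+|p_\eta'|).
$$

Since $p_\eta'/M=S_\eta'-1$, the block transforms the carrier value by a map $T_\eta$ with

$$
|T_\eta-S_\eta|=O(\alpha^9),\qquad|T_\eta'|\le2S_\eta'+O(\alpha^3)\qquad(|q|\le2). \tag{11}
$$

It occupies $O(A\cdot A/\log\Lambda)=O(L^*)$ layers.

The network has two blocks. The first has $\eta_1=\alpha^{16}$ and begins in layer $1$. The second has $\eta_2=\alpha^2$ and writes to the carrier of layer $L-1$. All layers between them contain only carriers. For large $C$, at most $CL^*/2$ layers lie outside this middle stretch.

Every carrier value is $\cos t+O(\alpha^6)$, so $\hat y=\sigma(\cos t)+O(\alpha^6)$. Since $|\sigma(q)-\frac12|\ge0.23|q|$ on $[-1,1]$, it follows that $\operatorname{Var}(\hat y)\ge1/50$.

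**Step 5: The network is pretrained.** As $t$ varies, every cell pre-activation stays within $O(\alpha^3)$ of a constant. Every weight between a cell unit and a carrier unit is $O(\alpha^3)$.

For a cell unit in layer $l-1$, the corresponding coordinate of $(W^l)^Th^l$ therefore varies by $O(\Lambda\alpha^3)=O(\alpha^2)$. For a carrier unit, that coordinate equals

$$
vF(q_l)+\text{constant}+O(\alpha^2)=vq_{l-1}+\text{constant}+O(\alpha^2).
$$

Suitable decoder biases thus give $\|u^l-a^{l-1}\|_\infty=O(\alpha^2)$. Hence $\|e^l\|^2=O(d\alpha^4)\le\alpha$ for every $t$.

**Step 6: The gradients.** Let $z=e^{iMq_1}$, and let $E$ be the event $|1-z|<8\eta_1$. The corresponding set of values $q_1\in[-2,2]$ has Lebesgue measure $O(\eta_1)$. By (9), so does the corresponding set of values of $\cos t$. The density of $\cos t$ at $q$ is $1/(\pi\sqrt{1-q^2})$, so

$$
\Pr(E)=O(\sqrt{\eta_1})=O(\alpha^8).
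$$

Let $q'$ be the carrier value entering the second block. Then $q'=S_{\eta_1}(q_1)+O(\alpha^9)$. Outside $E$ we have $|1-(1-\eta_1)z|\ge7\eta_1$. By (8), $e^{iMq'}$ is then within $2/7+O(\alpha^3)$ of $-1$, so it has negative real part. Hence $S_{\eta_2}'(q')\le2\eta_2$ outside $E$. Everywhere, $S_{\eta_2}'\le2/\eta_2$. By (11),

$$
|T_{\eta_2}'(q')|=O(\alpha^2)\ \text{ outside }E,\qquad|T_{\eta_2}'(q')|=O(\alpha^{-2})\ \text{ on }E. \tag{12}
$$

In a middle layer $l$, the output depends on the whole vector $a^l$ only through the readout $v\sum_j(\sigma(a^l_j)-\frac12)$. The gradient of this readout has squared norm $v^2\sum_j\sigma'(a^l_j)^2\le F'(q_l)/4\le1$. Thus $\|\delta^l\|=O(|T_{\eta_2}'(q')|)$, and

$$
V_l=O(\alpha^4+\alpha^8\alpha^{-4})\le\alpha^3 .
$$

Finally, consider $\hat y$ as a function of $q_1$. It increases by more than $1/3$ over the range of $q_1$. By (11) and (12), its total variation outside $E$ is at most $O(\alpha^2)\int_{-2}^2(S_{\eta_1}'+1)\,dq=O(\alpha^2)$. Hence $\mathbb E[\mathbf 1_E|d\hat y/dt|]\ge c$ for an absolute $c>0$. The Cauchy–Schwarz inequality gives $\mathbb E|d\hat y/dt|^2\ge c'\alpha^{-8}$. By (3), $\|\dot a^1\|\le\Lambda\le1/\alpha$, and so $V_1\ge c'\alpha^{-6}\ge1/\alpha$. ∎

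### 9.6 Proof of Proposition 8

Choose $z\in\{\pm1\}^d$ with coordinate sum zero. Let $x=\frac12\mathbf 1$ always, let all biases be zero, and set

$$
W^l=\tfrac w2zz^T\quad(l<L),\qquad W^L=\tfrac w2z^T .
$$

Every activation and every reconstructed coordinate equals $1/2$, so the network is $0$-pretrained. Backpropagation gives $\delta^{L-1}=(w/32)z$ and $\delta^l=\kappa\delta^{l+1}$ for $l<L-1$. This proves the formula for $V_1$.

Let $y=1$ with probability $p=1/(2NB)$, and $y=1/2$ otherwise. With probability at least $1/2$, every sampled residual is zero and RSG never moves. At $\Theta^1$, each of the $d^2$ entries of $\nabla_{W^1}f$ has magnitude $pw\kappa^{L-2}/64\ge w/2$. Each weight is at distance $w/2$ from the boundary of the box, and $\gamma\le1$. The corresponding entries of $\nabla\tilde f$ therefore also have magnitude at least $w/2$, which gives the bound. ∎

### 9.7 Proof of Proposition 9

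Let $D_m=\operatorname{diag}\sigma'(a^m)$, $\hat D_m=\operatorname{diag}\sigma'(u^m)$ and $A_m=D_m^{1/2}W^mD_{m-1}^{1/2}$. Backpropagation reads

$$
\delta^l=D_l^{1/2}A_{l+1}^T\cdots A_L^TD_L^{1/2}.
$$

The Jacobian of the reconstruction map is $\hat D_m(W^m)^TD_mW^m$. It has the same nonzero eigenvalues as the positive semidefinite matrix $D_m^{1/2}W^m\hat D_m(W^m)^TD_m^{1/2}$. By (5), $\|D_{m-1}-\hat D_m\|\le\|e^m\|$. Therefore

$$
\|A_m\|^2=\|A_mA_m^T\|\le\varrho_m+(dw)^2\|e^m\| .
$$

The claim follows from $\|A_L\|\le\|W^L\|$ and $\|D_m\|\le1$. ∎
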